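\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\rms}{rms}

\title{Sharp Transferability Bounds for Graph Neural Networks\\ with Lipschitz Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph neural network (GNN) produces similar outputs on large graphs drawn from a common graphon. The known rates for this effect involve eigengaps, band restrictions, or filters that are smoother than Lipschitz. We determine the worst-case error when the filters are only Lipschitz. It is of order $1/n$ on deterministic graphs with $n$ nodes. On random graphs with degrees of order $d$ it is of order $1/\sqrt d$, for every $1\le d\le n$ and with no logarithmic factor. The bounds hold for all choices of filters simultaneously and involve no spectral property of the graphon. Matching lower bounds show that their dependence on the depth and on the Lipschitz constants is optimal, which identifies the worst-case tradeoff between discriminability and transferability. We also obtain a nearly optimal rate for graphons with no regularity.
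\end{abstract}

\section{Introduction}

The filters of a graph neural network (GNN) are functions of a graph shift operator, so a network trained on one graph can be run on another. \citet{rcr20} explained when this is safe by comparing both copies of the network with a limit object, the graphon neural network (WNN). For graphs with $n_1$ and $n_2$ nodes, obtained by evaluating an $A_1$-Lipschitz graphon on regular grids, their main theorem bounds the distance between the two outputs by
\begin{equation}\label{eq:old}
\left[LF^{L-1}\sqrt{A_1}\Big(A_2+\frac{\pi n_c'}{\delta_c'}\Big)\|X\|+\frac{A_3}{\sqrt3}\right]\big(n_1^{-1/2}+n_2^{-1/2}\big).
\end{equation}
Here $L$ and $F$ are the depth and the width, and $A_2$ and $A_3$ are the Lipschitz constants of the filters and of the input $X$. The filters must be constant on a band around zero, $n_c'$ counts the eigenvalues outside that band, and $\delta_c'$ is an eigengap.

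The ratio $n_c'/\delta_c'$ can be arbitrarily large, and for a graphon of infinite rank it blows up as the band shrinks. This suggests that a filter that separates small or clustered eigenvalues transfers badly. Later bounds keep such spectral quantities, or replace them by higher derivatives or Taylor coefficients of the filter. Operator theory gives a reason to expect some price of this kind: for a Lipschitz function $h$, the operator norm $\|h(S)-h(P)\|$ need not be $O(\|S-P\|)$ \citep{kato73}. Our main result (Theorems \ref{thm:transfer} and \ref{thm:lower}) is that there is no such price for graphs drawn from a Lipschitz graphon, even when they are random and sparse.

\medskip\noindent\textbf{Theorem} (Sharp transferability, informal). Fix a Lipschitz graphon and a Lipschitz input. Let $\Phi$ be a GNN with $L$ non-amplifying layers and $A_2$-Lipschitz filters. Then
\[
\|\Phi(G_1)-\Phi(G_2)\|\lesssim(1+LA_2)\times
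\begin{cases}
n_1^{-1}+n_2^{-1}&\text{on deterministic graphs of sizes }n_1,n_2,\\
d_1^{-1/2}+d_2^{-1/2}&\text{on random graphs with degree scales }d_1,d_2\ge1.
\end{cases}
\]
The bounds hold for all such GNNs at once. Neither the rates nor the linear growth in $LA_2$ can be improved.
\medskip

The deterministic case is an easy application of a classical Hilbert--Schmidt inequality. The random case is the main contribution. There the Hilbert--Schmidt norm of the edge noise does not tend to zero, the general operator norm estimate loses a factor $\log d$, and for $d\ll\log n$ the adjacency matrix does not concentrate in operator norm. We show that the logarithmic loss can only come from the noise between eigenvectors whose eigenvalues exceed the noise level. There are few such eigenvectors, so this part of the noise is small, and the losses at the different spectral scales have a finite sum.

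Section \ref{sec:related} reviews earlier work and Section \ref{sec:prelim} fixes notation. Section \ref{sec:wnn} compares GNNs with WNNs, and Section \ref{sec:transfer} deduces transferability. Section \ref{sec:lower} gives the lower bounds and Section \ref{sec:conc} concludes. All proofs follow the references.

\section{Related Work}\label{sec:related}

\citet{rcr23} improve the rate in \eqref{eq:old} to $1/n$ and treat dense random graphs. Their bound keeps the eigenvalue count and the eigengap, and filters that vary near zero incur an additional term proportional to the width of the band. \citet{maskey23} draw on the theory of operator Lipschitz functions. They prove convergence without a rate for continuous filters, and a bound linear in the operator norm distance for filters with a Lipschitz derivative. \citet{levie21} allow Lipschitz filters but work with bandlimited signals. \citet{holden25} compare spectral convergence rates under several regularity assumptions, and \citet{levin25} give a general framework for size transfer.

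For sparse random graphs, the closest result is that of \citet{keriven20}. They obtain the rate $d^{-1/2}$ for $d\gtrsim\log n$, piecewise Lipschitz kernels and analytic filters, with constants given by weighted sums of Taylor coefficients. \citet{yan26} extend this analysis to continuous-depth networks with polynomial filters, and \citet{keriven26} use such rates, again for $d\gtrsim\log n$, to study generalization. These works consider degree-normalized shifts. We keep the adjacency shift of \citet{rcr20} and do not treat degree normalization.

Several of our tools are borrowed. Proposition \ref{prop:hs} is the matrix-valued form of a classical inequality \citep{birman03,kittaneh85}, and the identity behind it is also used by \citet{levie21}. Proposition \ref{prop:log} is the matrix-valued form of a known logarithmic estimate \citep{ap10,ap11}. We include proofs of both. Nodes of high degree are handled with the regularization theorem of \citet{llv17}, which extends that of \citet{feige05}. The observation that random noise is small between low-dimensional eigenspaces is central to \citet{ovw18}, and the correction in Proposition \ref{prop:pert} is modeled on first-order eigenvector perturbation theory. To our knowledge, the logarithm-free bound for Lipschitz filters on random graphs (Theorem \ref{thm:filter}), the resulting GNN bounds and the matching lower bounds are new.

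\section{Preliminary Definitions}\label{sec:prelim}

Throughout, $n\ge2$, and $C,c>0$ are absolute constants whose values may change from line to line. We write $|\cdot|$ for the Euclidean norm of a feature vector and for the spectral norm of a matrix acting on features. For a random variable $\xi$, put $\rms\xi=(\E\xi^2)^{1/2}$.

\subsection{Graph neural networks}

A graph signal $x$ assigns a vector $x_i\in\R^F$ to each of $n$ nodes. We use the normalized norm $\|x\|^2=\frac1n\sum_i|x_i|^2$, the corresponding inner product, and $\|x\|_\infty=\max_i|x_i|$. For operators, $\|\cdot\|$ is the operator norm. An operator on scalar signals acts on vector signals feature by feature, with the same norm.

A filter bank is a matrix-valued function $H=(h^{fg}):\R\to\R^{F'\times F}$. Its Lipschitz constant for the spectral norm is $\Lip(H)$. For a bounded self-adjoint operator $S$, functional calculus defines the block operator $H(S)=(h^{fg}(S))$, and $\|H(S)\|\le\sup_\lambda|H(\lambda)|$. For $\mu\in\R$, let $G_\mu(\lambda)=(H(\lambda)-H(\mu))/(\lambda-\mu)$, with $G_\mu(\mu)=0$. Then
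\begin{equation}\label{eq:factor}
H(S)-H(\mu)=G_\mu(S)(S-\mu)=(S-\mu)G_\mu(S),\qquad\|G_\mu(S)\|\le\Lip(H).
\end{equation}
Given filter banks $\cH=(H_1,\dots,H_L)$ of compatible sizes and an entrywise activation $\rho$, the GNN with symmetric shift $S$ is
\begin{equation}\label{eq:gnn}
x^{(0)}=x,\qquad x^{(\ell)}=\rho\big(H_\ell(S)x^{(\ell-1)}\big),\qquad\Phi(\cH;S;x)=x^{(L)}.
\end{equation}

\subsection{Graphons and graphon data}

By a graphon we mean a symmetric Borel function $W:[0,1]^2\to[0,1]$. Graphon signals are elements of $L_2([0,1];\R^F)$, with norm $\|X\|$, and we write $\|X\|_\infty=\sup_u|X(u)|$. The shift $(T_WX)(u)=\int_0^1W(u,v)X(v)\,dv$ is self-adjoint, and its Hilbert--Schmidt norm is $\|W\|_{L_2}\le1$.

\section{Graphon Neural Networks}\label{sec:wnn}

Following \citet{rcr20}, the WNN $Y=\Phi(\cH;W;X)$ is defined by \eqref{eq:gnn} with $T_W$ and $X$ in place of $S$ and $x$.

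\subsection{WNNs as generating models for GNNs}

Node $i$ receives a label $u_i\in[0,1]$ and the input $[\bx_n]_i=X(u_i)$. The labels are \emph{regular} if $u_i=(i-1)/n$, and \emph{random} if they are $n$ independent uniform points listed in increasing order. Put
\[
\theta_n=\frac1{\sqrt3\,n}\quad\text{for regular labels},\qquad\theta_n=\frac1{\sqrt{6n}}\quad\text{for random labels}.
\]
Given the labels, we consider two kinds of graphs.
\begin{itemize}
\item The \emph{weighted graph} has shift $S_n=P_n$, where $[P_n]_{ij}=W(u_i,u_j)/n$.
\item The \emph{stochastic graph} with degree scale $d\in[1,n]$ contains each edge $\{i,j\}$, $i\ne j$, independently with probability $\frac dnW(u_i,u_j)$. Its shift is $S_n=\bA/d$, where $\bA$ is the adjacency matrix.
\end{itemize}
To state results for both at once, we assign $d=\infty$ to the weighted graph.

Let $\by_n=\Phi(\cH;S_n;\bx_n)$ and $I_i=[(i-1)/n,i/n)$. We denote by $X_n$ and $Y_n$ the step functions equal to $[\bx_n]_i$ and $[\by_n]_i$ on $I_i$, and by $W_n$ the graphon equal to $W(u_i,u_j)$ on $I_i\times I_j$. Since $T_{W_n}$ acts on step functions as $P_n$ acts on vectors, $Y_n=\Phi(\cH;W_n;X_n)$ for the weighted graph. The weighted graph with regular labels is therefore the \emph{deterministic graph} of \eqref{eq:old}, with the same measure of error.

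\subsection{Approximating WNNs with GNNs}

\begin{assumption}\label{as1}
$|W(u,v)-W(u',v')|\le A_1(|u-u'|+|v-v'|)$.
\end{assumption}
\begin{assumption}\label{as2}
There are $b_1,\dots,b_L>0$ with $b_1\cdots b_L\le B$ such that $\sup_\lambda|H_\ell(\lambda)|\le b_\ell$ and $\Lip(H_\ell)\le A_2b_\ell$.
\end{assumption}
\begin{assumption}\label{as3}
$|X(u)-X(u')|\le A_3|u-u'|$.
\end{assumption}
\begin{assumption}\label{as4}
$\rho$ is $1$-Lipschitz and $\rho(0)=0$.
\end{assumption}

Let $\mathfrak H$ be the set of all $\cH$ that satisfy Assumption \ref{as2} for given $L$, $A_2$ and $B$, with arbitrary widths. In \eqref{eq:old}, the widths are $1,F,\dots,F,1$ and each scalar filter is $A_2$-Lipschitz and bounded by $1$. This implies Assumption \ref{as2} with $b_\ell=\sqrt{F_{\ell-1}F_\ell}$, where $F_\ell$ is the width of layer $\ell$, and so with $B=F^{L-1}$. Layers normalized in spectral norm have $B=1$.

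\begin{theorem}[Uniform WNN approximation]\label{thm:approx}
Under Assumptions \ref{as1}--\ref{as4}, for either kind of labels and every $d\in[1,n]\cup\{\infty\}$,
\[
\rms\sup_{\cH\in\mathfrak H}\|Y_n-Y\|\le B\big(2LA_1A_2\|X\|+A_3\big)\theta_n+\frac{CBLA_2\|X\|_\infty}{\sqrt d}.
\]
\end{theorem}

The first term is the cost of seeing $W$ and $X$ only at the labels. The second is the cost of drawing the edges, and it does not depend on the graphon. It vanishes whenever $d\to\infty$, however slowly, so the graphs may be disconnected and have isolated nodes.

The supremum is inside the expectation. The theorem therefore applies to filters that were trained on the sampled graph. For the same reason, Assumption \ref{as2} is needed only on an interval that contains $[-1,1]$ and the spectrum of $S_n$, since the filters can be extended by constants outside it.

With random labels, one can also compare the two networks at the nodes, as in \citet{keriven20}. Assumptions \ref{as1} and \ref{as3} can then be dropped.

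\begin{theorem}[Arbitrary graphons]\label{thm:rough}
Let $W$ be any graphon, let $X$ be any bounded Borel signal, and let the labels be random. Under Assumptions \ref{as2} and \ref{as4}, for each fixed $\cH$ and every $d\in[1,n]\cup\{\infty\}$,
\[
\Big(\E\,\frac1n\sum_{i=1}^n\big|[\by_n]_i-Y(u_i)\big|^2\Big)^{1/2}\le CBLA_2\|X\|_\infty\Big(\frac1{\sqrt d}+\frac{\log n}{\sqrt n}\Big).
\]
\end{theorem}

For $d\le n/\log^2n$ the rate is $d^{-1/2}$, which is optimal (see the end of the proof of Theorem \ref{thm:lower}). We do not know whether the logarithm is needed for denser graphs.

\section{Transferability of Graph Neural Networks}\label{sec:transfer}

Two GNNs that are close to one WNN are close to each other.

\begin{theorem}[GNN transferability]\label{thm:transfer}
For $j=1,2$, let a graph with $n_j$ nodes and degree scale $d_j\in[1,n_j]\cup\{\infty\}$ be generated from $W$ and $X$, with either kind of labels. The two graphs need not be independent. Under Assumptions \ref{as1}--\ref{as4},
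\[
\rms\sup_{\cH\in\mathfrak H}\|Y_{n_1}-Y_{n_2}\|\le B\big(2LA_1A_2\|X\|+A_3\big)(\theta_{n_1}+\theta_{n_2})+CBLA_2\|X\|_\infty\Big(\frac1{\sqrt{d_1}}+\frac1{\sqrt{d_2}}\Big).
\]
In particular, under the hypotheses of \eqref{eq:old} with the band condition removed,
\begin{equation}\label{eq:new}
\|Y_{n_1}-Y_{n_2}\|\le\frac{F^{L-1}}{\sqrt3}\big(2LA_1A_2\|X\|+A_3\big)\Big(\frac1{n_1}+\frac1{n_2}\Big).
\end{equation}
\end{theorem}

The bound contains no eigenvalue count, eigengap or non-vanishing residual. Eigenvalues may repeat or cluster, and filters may have corners or vary near zero. The two graphs may also have different densities, so a network can be trained on a sparsified graph and deployed on a dense one.

The width enters only through the gain $B$. In \eqref{eq:new} the gain also multiplies the term in $A_3$, which it does not do in \eqref{eq:old}. This cannot be avoided, because the network amplifies the discretization error of its input along with the input; see Section \ref{sec:lower}.

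\section{Lower Bounds}\label{sec:lower}

Fix $L,A_1,A_2,A_3$ and $B=1$. Let $\cE(n,d)$ be the supremum of $\rms\|Y_n-Y\|$ over all $W,\cH,X,\rho$ that satisfy Assumptions \ref{as1}--\ref{as4} and $\|X\|_\infty\le1$. Here the filters are chosen before the graph is drawn, which makes a lower bound stronger.

\begin{theorem}[Optimality]\label{thm:lower}
Let $A_3\ge1$.
\begin{enumerate}
\item[(a)] For regular labels, $A_1\le n$ and $d\in[1,n]\cup\{\infty\}$, we have, up to absolute constants,
\[
\cE(n,d)\asymp\min\Big\{1,\ \frac{LA_1A_2+A_3}{n}+\frac{LA_2}{\sqrt d}\Big\}.
\]
\item[(b)] For random labels and $d\in[1,n]$, we have, up to constants that depend only on $A_1$ and $A_3$,
\[
\cE(n,d)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac{LA_2}{\sqrt d}\Big\}.
\]
\end{enumerate}
\end{theorem}

The examples use one feature and the identity activation. Copying their filter into every entry of banks of widths $1,F,\dots,F,1$ multiplies each error by $F^{L-1}$, so the gain is attained as well. By the triangle inequality, the worst-case transfer error is at least $\cE(n_1,d_1)-\cE(n_2,d_2)$. It is thus of exact order $\cE(n_1,d_1)$ as soon as the second graph is large and dense enough that $\cE(n_2,d_2)\le\cE(n_1,d_1)/2$.

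Theorem \ref{thm:lower} quantifies the tradeoff with discriminability raised by \citet{rcr20}. A cascade of $L$ filters of slope $A_2$ can separate eigenvalues at distance about $1/(LA_2)$. Fix $A_1>0$ and $A_3\ge1$, and let $n\to\infty$. The worst-case error tends to zero if and only if $LA_2=o(n)$ on deterministic graphs, and if and only if $LA_2=o(\sqrt d)$ on stochastic graphs. The limits of spectral resolution are therefore $1/n$ and $1/\sqrt d$, respectively.

\section{Conclusions}\label{sec:conc}

Lipschitz filters suffice for GNNs to transfer at the rate $1/n$ on deterministic graphs and $1/\sqrt d$ on stochastic graphs. The architecture enters only through its gain and the product $LA_2$, and both the rates and this dependence are optimal. Two questions are left open: whether the logarithm in Theorem \ref{thm:rough} is needed, and whether the same bounds hold for degree-normalized shifts.

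\section*{Broader Impact}

The bounds indicate how small or sparse a training graph can be, which may reduce the cost of training. They assume that the training and deployment graphs share a graphon, and give no guarantee when this fails.

\section*{Proof of Theorem \ref{thm:approx}}

The main step is the following result for a single filter bank.

\begin{theorem}[Lipschitz filters on random graphs]\label{thm:filter}
Let $P$ be a symmetric $n\times n$ matrix with entries in $[0,1/n]$, and let $1\le d\le n$. Let $\bA$ be the adjacency matrix of the graph that contains each edge $\{i,j\}$, $i\ne j$, independently with probability $dP_{ij}$, and let $S=\bA/d$. There is a random variable $\Gamma$ with $\E\Gamma^2\le C$ such that, for all Lipschitz filter banks $H$ and all signals $x$,
\begin{equation}\label{eq:filter}
\|(H(S)-H(P))x\|\le\frac{\Gamma\Lip(H)}{\sqrt d}\Big(\|x\|+\frac{\|x\|_\infty}{\sqrt d}\Big).
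\end{equation}
If $d\ge\log n$, the term in $\|x\|_\infty$ can be omitted, so that the bound holds in operator norm.
\end{theorem}

We begin with four propositions. The first handles weighted graphs, and the other three lead to Theorem \ref{thm:filter}.

\begin{proposition}\label{prop:hs}
For graphons $W$ and $W'$, we have $\|H(T_W)-H(T_{W'})\|\le\Lip(H)\|W-W'\|_{L_2}$.
\end{proposition}
\begin{proof}
Let $(\varphi_i)$ and $(\varphi_j')$ be complete orthonormal eigenbases of $T_W$ and $T_{W'}$, with eigenvalues $\lambda_i$ and $\lambda_j'$. Put
\[
m_{ij}=\langle\varphi_i,(T_W-T_{W'})\varphi_j'\rangle=(\lambda_i-\lambda_j')\langle\varphi_i,\varphi_j'\rangle.
\]
Write $X=\sum_j\varphi_j'\hat x_j$ with $\hat x_j\in\R^F$. The coefficient of $(H(T_W)-H(T_{W'}))X$ along $\varphi_i$ is
\[
\sum_j\langle\varphi_i,\varphi_j'\rangle\big(H(\lambda_i)-H(\lambda_j')\big)\hat x_j.
\]
Its norm is at most $\Lip(H)\sum_j|m_{ij}||\hat x_j|\le\Lip(H)(\sum_jm_{ij}^2)^{1/2}\|X\|$. Square, sum over $i$, and use $\sum_{i,j}m_{ij}^2=\|W-W'\|_{L_2}^2$.
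\end{proof}

\begin{proposition}\label{prop:log}
Let $T$ and $S$ be bounded self-adjoint operators on two Hilbert spaces, and let $J$ be a linear map from the first space to the second. If $\|T\|\le t$, $\|J\|\le2$ and $\|SJ-JT\|\le\eta$, with $t,\eta>0$, then
\[
\|H(S)J-JH(T)\|\le C\Lip(H)\,\eta\log(2+t/\eta).
\]
\end{proposition}
\begin{proof}
Assume $\Lip(H)\le1$ and put $Z=H(S)J-JH(T)$. Let $Q$ and $\Pi$ be spectral projections of $S$ and $T$, and let $M=QJ\Pi$. A constant matrix $H(\mu)$ commutes with $J$, so \eqref{eq:factor} gives, for every $\mu$,
\begin{equation}\label{eq:block}
\|QZ\Pi\|\le\|(S-\mu)M\|+\|M(T-\mu)\|.
\end{equation}
Call the block $QZ\Pi$ \emph{separated} if $\Pi$ belongs to an interval of some length $r$ and $Q$ belongs to a set at distance at least $r$ from that interval. Let $\mu$ be the midpoint of the interval. As in \citet{davis70},
\[
\tfrac32r\|M\|\le\|(S-\mu)M\|\le\eta+\|M(T-\mu)\|\le\eta+\tfrac12r\|M\|.
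\]
Hence $\|M\|\le\eta/r$, and by \eqref{eq:block} every separated block has norm at most $2\eta$.

For $k\ge0$ let $r_k=2^{1-k}t$. Let $Q_{k,m}$ and $\Pi_{k,m}$ be the spectral projections of $S$ and $T$ for $[mr_k,(m+1)r_k)$, $m\in\mathbb Z$, and set
\[
Z_k=\sum_{|m-m'|\le1}Q_{k,m}Z\Pi_{k,m'}.
\]
Blocks of level $k$ with a common value of $m-m'$ have orthogonal domains and orthogonal ranges, so the norm of their sum is the largest of their norms.

Only $\Pi_{0,-1}$ and $\Pi_{0,0}$ can be nonzero at level $0$. Thus $Z-Z_0$ is a sum of two separated blocks, and $\|Z-Z_0\|\le4\eta$. For $k\ge1$, the difference $Z_{k-1}-Z_k$ is a sum of distinct blocks of level $k$ with $m-m'\in\{\pm2,\pm3\}$. These are separated, so $\|Z_{k-1}-Z_k\|\le8\eta$. Finally, \eqref{eq:block} bounds each block of $Z_K$ by $2r_K\|J\|$, so $\|Z_K\|\le12r_K$. Altogether $\|Z\|\le4\eta+8K\eta+12r_K$. Take $K=\lceil\log_2(2+t/\eta)\rceil$, for which $r_K\le2\eta$.
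\end{proof}

The next proposition removes the logarithm when the perturbation is small between eigenvectors with large eigenvalues.

\begin{proposition}\label{prop:pert}
Let $P$ and $S=P+E$ be symmetric matrices, and let $\Pi_s$ be the spectral projection of $P$ for $\{|\lambda|\ge s\}$. Suppose that for some $\eps>0$ and all $s\ge\eps$,
\begin{equation}\label{eq:hyp}
\|E\Pi_\eps\|\le\eps,\qquad\|E(\Id-\Pi_s)E\Pi_\eps\|\le\eps^2,\qquad\|\Pi_sE\Pi_s\|\le\eps\sqrt{\eps/s}.
\end{equation}
Then $\|(H(S)-H(P))\Pi_\eps\|\le C\Lip(H)\,\eps$ for every Lipschitz filter bank $H$.
\end{proposition}
\begin{proof}
Assume $\Lip(H)\le1$ and, after subtracting a constant, $H(0)=0$. For $k\ge0$ put
\[
t_k=4^k\eps,\qquad s_k=2^k\eps,\qquad\Delta_k=\Pi_{t_k}-\Pi_{t_{k+1}}.
\]
Only finitely many $\Delta_k$ are nonzero, and they sum to $\Pi_\eps$. Let $P_k^+$ be the inverse of $P$ on the range of $\Delta_k$, extended by zero on the orthogonal complement. Then $\|P_k^+\|\le1/t_k$ and $P_k^+=\Pi_\eps P_k^+$. Define
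\[
\Xi_k=(\Id-\Pi_{s_k})EP_k^+,\qquad J_k=\Delta_k+\Xi_k.
\]
By \eqref{eq:hyp}, $\|\Xi_k\|\le\eps/t_k\le1$, so $\|J_k\|\le2$. Since $\|P(\Id-\Pi_{s_k})\|\le s_k$ and $\Delta_k=\Pi_{s_k}\Delta_k$, the same hypotheses give
\begin{equation}\label{eq:small}
\|S\Xi_k\|\le\|P\Xi_k\|+\|E\Xi_k\|\le\frac{s_k\eps+\eps^2}{t_k}\le2^{1-k}\eps,\qquad\|\Pi_{s_k}E\Delta_k\|\le2^{-k/2}\eps.
\end{equation}
We have $\Xi_kP=E\Delta_k-\Pi_{s_k}E\Delta_k$, and therefore
\[
SJ_k-J_kP=E\Delta_k+S\Xi_k-\Xi_kP=S\Xi_k+\Pi_{s_k}E\Delta_k.
\]
This matrix has norm at most $\eta_k=3\cdot2^{-k/2}\eps$. Because $J_k=J_k\Delta_k$, replacing $P$ by $P\Delta_k$ changes neither $J_kP$ nor $J_kH(P)$. Proposition \ref{prop:log} with $T=P\Delta_k$ and $t=t_{k+1}$ now yields
\begin{equation}\label{eq:scale}
\|H(S)J_k-J_kH(P)\|\le C\eta_k\log(2+t_{k+1}/\eta_k)\le C(k+1)2^{-k/2}\eps.
\end{equation}

With $\Xi=\sum_k\Xi_k$, we have the identity
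\[
(H(S)-H(P))\Pi_\eps=\sum_k\big(H(S)J_k-J_kH(P)\big)-H(S)\Xi+\Xi H(P).
\]
The sum has norm at most $C\eps$ by \eqref{eq:scale}. By \eqref{eq:factor} with $\mu=0$ and by \eqref{eq:small},
\[
\|H(S)\Xi\|\le\|S\Xi\|\le4\eps,\qquad\|\Xi H(P)\|\le\|\Xi P\|=\Big\|E\Pi_\eps-\sum_k\Pi_{s_k}E\Delta_k\Big\|\le5\eps.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:llv}
Let $\bA$ be the adjacency matrix of a graph on $n$ nodes with independent edges of probabilities $p_{ij}\le d/n$. With probability at least $1-n^{-4}$, the following holds for every set of at most $10n/d$ nodes. If deleting all edges incident to the set leaves a graph with adjacency matrix $\bA'$ and maximum degree $d'$, then $\|\bA'-\E\bA\|\le C(\sqrt d+\sqrt{d'})$.
\end{proposition}
\begin{proof}
This is \citet[Theorem 2.1]{llv17} with $r=4$. It is stated there for $d=\max np_{ij}$, and increasing $d$ only weakens it.
\end{proof}

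\begin{proof}[Proof of Theorem \ref{thm:filter}]
Put $\delta=d^{-1/2}\le1$ and $E=S-P$, and define $\Pi_s$ as in Proposition \ref{prop:pert}. The matrix $P-\E S$ is diagonal, with norm at most $1/n\le\delta^2$. The bound on the entries of $P$ gives $\sum_{i,j}P_{ij}^2\le1$ and $\|Py\|_\infty\le\|y\|$. Also, $\Pi_sy=Py'$ for some $y'$ with $\|y'\|\le\|y\|/s$. Hence
\begin{equation}\label{eq:deloc}
\operatorname{rank}\Pi_s\le s^{-2},\qquad\|\Pi_sy\|_\infty\le\|y\|/s.
\end{equation}

\emph{Step 1: nodes of high degree.} Let $D_i$ be the degree of node $i$ and let $w_i=1+D_i/d$. Call $i$ \emph{heavy} if $D_i>8d$, and put $\kappa=\frac1n\sum_{i\text{ heavy}}w_i^4$. We have $w_i^4\le Ce^{D_i/2}$ and $\E e^{D_i}\le e^{(e-1)d}$, and the indicator that $i$ is heavy is at most $e^{D_i/2-4d}$. It follows that
\begin{equation}\label{eq:kappa}
\E\kappa\le Ce^{-2d}.
\end{equation}
Let $\Omega_1$ be the event that $\kappa\le\delta^8/2$ and the conclusion of Proposition \ref{prop:llv} holds. It fails with probability at most $Cd^4e^{-2d}+n^{-4}\le Cd^{-4}$.

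Let $N$ be the part of $S$ supported on edges with a heavy endpoint. On $\Omega_1$ there are at most $n\kappa\le n/d$ heavy nodes, and deleting their edges leaves degrees at most $8d$. Thus $\|E-N\|\le C_1\delta$ for an absolute constant $C_1$.

Row $i$ of $N$ has sum at most $w_i$. If $N_{ij}\ne0$, then an endpoint of larger degree is heavy. By the Cauchy--Schwarz inequality,
\[
n\|Nw\|^2\le\sum_{i,j}N_{ij}w_iw_j^2\le\sum_{i,j}N_{ij}\max(w_i,w_j)^3\le2\sum_{i\text{ heavy}}w_i^4=2n\kappa.
\]
So $\|Nw\|\le\delta^4$ on $\Omega_1$. Since $N$ has nonnegative entries, every scalar or vector signal $y$ satisfies, on $\Omega_1$,
\begin{equation}\label{eq:star}
\|Ey\|\le C_1\delta\|y\|+\delta^4\max_i\frac{|y_i|}{w_i}.
\end{equation}

\emph{Step 2: noise between leading eigenvectors.} Order an orthonormal eigenbasis of $P$ by decreasing $|\lambda|$, and let $Q_m$ project onto its first $m$ vectors. For a fixed scalar signal with $\|y\|=1$,
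\[
\langle y,(S-\E S)y\rangle=\sum_{i<j}\frac{2y_iy_j}{nd}(\bA_{ij}-\E\bA_{ij}).
\]
The squares of the coefficients sum to at most $2/d^2$. By Hoeffding's inequality, the modulus of this sum exceeds $\tau$ with probability at most $2e^{-\tau^2d^2}$.

The unit sphere in dimension $m$ has a $\frac14$-net with at most $9^m$ points. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on such a net \citep[Chapter 4]{vershynin18}. Take $\tau^2d^2=3m+\sqrt d$ and a union bound over the nets and over $m$. We obtain an event $\Omega_2$, which fails with probability at most $\sum_{m\ge1}2\cdot9^me^{-3m-\sqrt d}\le2e^{-\sqrt d}$, on which
\[
\|Q_m(S-\E S)Q_m\|\le\frac2d\big(3m+\sqrt d\big)^{1/2}\quad\text{for all }1\le m\le n.
\]
By \eqref{eq:deloc}, $\Pi_s$ is zero or equals $Q_m$ for some $m\le s^{-2}$. On $\Omega_2$, for $\delta\le s\le1$,
\begin{equation}\label{eq:comp}
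\|\Pi_sE\Pi_s\|\le2\sqrt3\,\delta^2/s+2\delta^{3/2}+\delta^2\le7\delta\sqrt{\delta/s}.
\end{equation}
For $s>1$ we have $\Pi_s=0$.

\emph{Step 3: the bound on $\Omega=\Omega_1\cap\Omega_2$.} We check \eqref{eq:hyp} with $\eps=(C_1+7)\delta$. The third condition follows from \eqref{eq:comp}. Let $y$ be a unit vector in the range of $\Pi_\eps$. Then $\|y\|_\infty\le1/\delta$ by \eqref{eq:deloc}, so \eqref{eq:star} gives $\|Ey\|\le C_1\delta+\delta^3\le\eps$. This is the first condition.

For the second, let $s\ge\eps$ and $z=(\Id-\Pi_s)Ey$, so that $\|z\|\le\eps$. Since $\sum_j|E_{ij}|\le w_i$, another use of \eqref{eq:deloc} shows that
\[
|z_i|\le w_i\|y\|_\infty+\|Ey\|/s\le w_i/\delta+1\le2w_i/\delta.
\]
By \eqref{eq:star}, $\|Ez\|\le C_1\delta\eps+2\delta^3\le\eps^2$, as required.

Now let $\Lip(H)\le1$ and let $x$ be any signal. Proposition \ref{prop:pert} gives $\|(H(S)-H(P))\Pi_\eps x\|\le C\delta\|x\|$. The remainder $v=(\Id-\Pi_\eps)x$ satisfies $\|Pv\|\le\eps\|x\|$ and $\|v\|_\infty\le\|x\|_\infty+\|x\|/\delta$. By \eqref{eq:factor} with $\mu=0$ and by \eqref{eq:star},
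\[
\|(H(S)-H(P))v\|\le\|Sv\|+\|Pv\|\le2\eps\|x\|+\|Ev\|\le C\delta\|x\|+\delta^4\|x\|_\infty.
\]
Thus \eqref{eq:filter} holds on $\Omega$ with $\Gamma$ equal to an absolute constant.

\emph{Step 4: the complement.} For every graph and $\Lip(H)\le1$,
\[
\|(H(S)-H(P))x\|\le\|Sx\|+\|Px\|\le2\|w\|\,\|x\|_\infty.
\]
We may therefore take $\Gamma=2d\|w\|$ on $\Omega^c$. Since $\|w\|^4\le9^4+\kappa$ and $\mathbb P(\Omega^c)\le Cd^{-4}$,
\[
\E[\Gamma^2;\Omega^c]\le4d^2\,(\E\|w\|^4)^{1/2}\,\mathbb P(\Omega^c)^{1/2}\le C.
\]

Finally, let $d\ge\log n$. Then $\E[n\kappa]\le Ce^{-d}$ by \eqref{eq:kappa}, and this also bounds the probability that a heavy node exists. Add the absence of heavy nodes to the definition of $\Omega$. On $\Omega$ we now have $N=0$, so the last term of \eqref{eq:star} disappears, and with it the term in $\|x\|_\infty$. On $\Omega^c$, use $\|S\|+\|P\|\le\|w\|_\infty$ and take $\Gamma=\sqrt d\,\|w\|_\infty$. Since $\|w\|_\infty^4\le9^4+n\kappa$, the same computation gives $\E\Gamma^2\le C$.
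\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Divide the features of layer $\ell$ by $\beta_\ell=b_1\cdots b_\ell$. This replaces $H_\ell$ by $H_\ell/b_\ell$ and the activation by $t\mapsto\rho(\beta_\ell t)/\beta_\ell$, which satisfies Assumption \ref{as4}. The estimates below are uniform over such layer-dependent activations, so we may assume $b_\ell=B=1$.

The norms of the features then do not increase with $\ell$. If $x^{(\ell)}$ and $\bar x^{(\ell)}$ are the features of one network run with shifts $S$ and $\bar S$, then
\begin{equation}\label{eq:rec}
\|x^{(\ell)}-\bar x^{(\ell)}\|\le\|x^{(\ell-1)}-\bar x^{(\ell-1)}\|+\|(H_\ell(S)-H_\ell(\bar S))\bar x^{(\ell-1)}\|.
\end{equation}

\emph{Weighted graphs.} Apply \eqref{eq:rec} to $T_{W_n}$ and $T_W$. By Proposition \ref{prop:hs}, for every $\cH$,
\[
\|\Phi(\cH;W_n;X_n)-Y\|\le\|X_n-X\|+LA_2\|W_n-W\|_{L_2}\|X\|.
\]
Let $\Theta^2=\sum_i\int_{I_i}(u-u_i)^2du$. Assumptions \ref{as1} and \ref{as3} give $\|W_n-W\|_{L_2}\le2A_1\Theta$ and $\|X_n-X\|\le A_3\Theta$. For regular labels, $\Theta^2=1/(3n^2)$. For random labels, $\E u_i=i/(n+1)$ and $\E\frac1n\sum_iu_i^2=\frac13$, so
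\[
\E\Theta^2=\frac23-\sum_{i=1}^n\frac{i(2i-1)}{n^2(n+1)}=\frac1{6n}.
\]
In both cases $\rms\Theta=\theta_n$. This proves the theorem for $d=\infty$.

\emph{Stochastic graphs.} Condition on the labels, and let $\Gamma$ be given by Theorem \ref{thm:filter} for $P=P_n$. Let $\bar x^{(\ell)}$ be the features of $\bar\by_n=\Phi(\cH;P_n;\bx_n)$, so that $\|\bar x^{(\ell)}\|\le\|X\|_\infty$. By \eqref{eq:factor} with $\mu=0$ and the inequality $\|P_ny\|_\infty\le\|y\|$,
\[
\|\bar x^{(\ell)}\|_\infty\le\|\bar x^{(\ell-1)}\|_\infty+A_2\|\bar x^{(\ell-1)}\|,\qquad\text{whence}\qquad\|\bar x^{(\ell)}\|_\infty\le(1+LA_2)\|X\|_\infty.
\]
If $LA_2\le\sqrt d$, then \eqref{eq:filter} bounds the last term of \eqref{eq:rec} by $3\Gamma A_2\|X\|_\infty/\sqrt d$. If $LA_2>\sqrt d$, we use $\|\by_n-\bar\by_n\|\le2\|X\|_\infty$. In either case,
\begin{equation}\label{eq:edges}
\sup_{\cH\in\mathfrak H}\|\by_n-\bar\by_n\|\le(3\Gamma+2)\frac{LA_2\|X\|_\infty}{\sqrt d}.
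\end{equation}
The conditional second moment of $\Gamma$ is at most $C$. Adding \eqref{eq:edges} to the bound for weighted graphs completes the proof. Note that \eqref{eq:edges} uses neither Assumption \ref{as1} nor Assumption \ref{as3}.
\end{proof}

\section*{Proof of Theorem \ref{thm:rough}}

We view sampling as an isometry into a space of random signals and apply Proposition \ref{prop:log} in that space.

\begin{proof}
As before, assume $b_\ell=B=1$. By \eqref{eq:edges} it suffices to treat the weighted graph. The error does not change when the nodes are permuted, so we may take the labels to be unsorted, and hence independent.

Let $\mathcal K$ be the Hilbert space of square-integrable graph signals that are functions of $(u_1,\dots,u_n)$, with norm $\|x\|_{\mathcal K}=\rms\|x\|$. The map $Jf=(f(u_i))_{i\le n}$ is an isometry from $L_2([0,1])$ into $\mathcal K$, and it commutes with entrywise activations. Multiplication by the random matrix $P_n$ is a self-adjoint operator $\mathcal P$ on $\mathcal K$ of norm at most $1$. By polynomial approximation on $[-1,1]$, the operator $H(\mathcal P)$ is multiplication by $H(P_n)$.

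For $f\in L_2([0,1])$,
\[
[(\mathcal PJ-JT_W)f]_i=\frac1n\sum_{j=1}^n\big(W(u_i,u_j)f(u_j)-(T_Wf)(u_i)\big).
\]
Given $u_i$, the terms with $j\ne i$ are independent and centered, with variance at most $\|f\|^2$. The term $j=i$ is a function of $u_i$ with second moment at most $4\|f\|^2$. All $n$ terms are therefore orthogonal, and $\|\mathcal PJ-JT_W\|^2\le(n+3)/n^2\le4/n$. Proposition \ref{prop:log} with $t=1$ gives
\[
\|H_\ell(\mathcal P)J-JH_\ell(T_W)\|\le CA_2\frac{\log n}{\sqrt n}.
\]
Let $\bar x^{(\ell)}$ and $X^{(\ell)}$ be the features of the GNN and of the WNN. Then $\bar x^{(0)}=JX^{(0)}$ and, as in \eqref{eq:rec},
\[
\|\bar x^{(\ell)}-JX^{(\ell)}\|_{\mathcal K}\le\|\bar x^{(\ell-1)}-JX^{(\ell-1)}\|_{\mathcal K}+CA_2\frac{\log n}{\sqrt n}\|X\|.
\]
Summing over $\ell$ proves the theorem.
\end{proof}

\section*{Proof of Theorem \ref{thm:transfer}}

\begin{proof}
For each $\cH$ we have $\|Y_{n_1}-Y_{n_2}\|\le\|Y_{n_1}-Y\|+\|Y_{n_2}-Y\|$. Take suprema, use Minkowski's inequality, and apply Theorem \ref{thm:approx} to each term. For \eqref{eq:new}, take regular labels, $d_1=d_2=\infty$ and $B=F^{L-1}$.
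\end{proof}

\section*{Proof of Theorem \ref{thm:lower}}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:approx} and $\|Y_n-Y\|\le2$, using $d\le n$ in part (b).

For the lower bounds, use one feature, the identity activation, and the filter $e^{-A_2|\lambda|}$ in every layer. Put $a=LA_2$ and $g(\lambda)=1-e^{-a|\lambda|}$. The network with shift $S$ is the map $x\mapsto x-g(S)x$. The function $g$ is even, takes values in $[0,1]$, is concave on $[0,\infty)$, and satisfies $g(\lambda)\ge\frac12\min\{1,a|\lambda|\}$. Let $\psi(u)=2\operatorname{dist}(nu,\mathbb Z)$. This function is $2n$-Lipschitz, takes values in $[0,1]$ and vanishes at the regular labels. It has $\int\psi=\frac12$ and $\|\psi\|^2=\frac13$.

\emph{The signal term, for regular labels.} Take $W=0$ and $X=\min\{1,A_3/(2n)\}\psi$. Then $Y=X$ and $Y_n=0$, so
\begin{equation}\label{eq:low1}
\cE(n,d)\ge c\min\{1,A_3/n\}.
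\end{equation}

\emph{The graphon term, for regular labels.} Take $X=1$ and $W(u,v)=\frac{A_1}{2n}\psi(u)\psi(v)$, which is an $A_1$-Lipschitz graphon when $A_1\le n$. Then $S_n=0$ and $Y_n=1$. The operator $T_W$ is $A_1/(6n)$ times the projection onto $\psi$. Hence
\begin{equation}\label{eq:low2}
\cE(n,d)\ge\|g(T_W)1\|=\frac{\sqrt3}2\,g\Big(\frac{A_1}{6n}\Big)\ge c\min\{1,aA_1/n\}.
\end{equation}

\emph{The edge term, for either kind of labels and $d\le n$.} Take $W=\frac12$ and $X(u)=u-\frac12$. Then $\rms\|X_n-X\|=\theta_n$. The network whose filters all equal $1$ has exactly this error, so
\begin{equation}\label{eq:low3}
\cE(n,d)\ge\theta_n.
\end{equation}
Return to the exponential filters and write $S=S_n$. Since $T_WX=0$, we have $Y=X$. Let $m$ be the mean of the entries of $\bx_n$, and let $z=\bx_n-m\one$. Then $|m|=|\int(X_n-X)|\le\|X_n-X\|$, and
\[
\|g(S)z\|\le\|\bx_n-\by_n\|+|m|\le\|Y_n-Y\|+2\|X_n-X\|.
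\]
With \eqref{eq:low3}, this gives $\rms\|g(S)z\|\le3\cE(n,d)$.

We bound $\rms\|g(S)z\|$ from below through two moments of the spectral measure of $S$ at $z$. Note that $|z_i|\le1$. Also, $\E\|z\|^2$ equals $(1-n^{-2})/12$ for regular labels and $(1-n^{-1})/12$ for random labels, so it is at least $1/24$. Write
\[
S=\frac{\one\one^{\mathsf T}-\Id}{2n}+V.
\]
The matrix $V$ is symmetric, has zero diagonal and is independent of $z$. Its entries above the diagonal are independent, centered and bounded by $1/d$ in modulus. Their common variance $\sigma^2$ lies between $1/(4nd)$ and $1/(2nd)$. Therefore
\[
\E\|Sz\|^2\ge\E\|Vz\|^2=(n-1)\sigma^2\,\E\|z\|^2\ge\frac1{192d}.
\]
Since $z$ is orthogonal to $\one$,
\[
S^2z=\frac z{4n^2}-\frac{Vz}n+\frac12\langle\one,Vz\rangle\one+V^2z.
\]
The norm of each of the first three terms has root mean square at most $1/d$. For the third term, this holds because $\langle\one,Vz\rangle=\frac1n\sum_{i<j}V_{ij}(z_i+z_j)$ has second moment at most $2\sigma^2\le d^{-2}$. For the last term, write
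\[
[V^2z]_i=z_i\sum_jV_{ij}^2+\sum_{j,k:\ i,j,k\text{ distinct}}V_{ij}V_{jk}z_k.
\]
The first part has second moment at most $n^2\sigma^4+n\sigma^2/d^2\le d^{-2}$. The summands of the second part involve different pairs of edges, so they are orthogonal, and their sum has second moment at most $n^2\sigma^4\le d^{-2}$. Altogether, $\E\|S^2z\|^2\le25/d^2$.

Let $\nu$ be the expected spectral measure of $S$ at $z$, so that $\int f^2\,d\nu=\E\|f(S)z\|^2$. With $\tau=100/\sqrt d$,
\[
\int_{|\lambda|\le\tau}\lambda^2\,d\nu\ge\int\lambda^2\,d\nu-\tau^{-2}\int\lambda^4\,d\nu\ge\frac1{192d}-\frac1{400d}\ge\frac1{400d}.
\]
By concavity, $g(\lambda)\ge g(\tau)|\lambda|/\tau$ for $|\lambda|\le\tau$. It follows that
\begin{equation}\label{eq:low4}
3\cE(n,d)\ge\rms\|g(S)z\|\ge\frac{g(\tau)}{2000}\ge c\min\{1,a/\sqrt d\}.
\end{equation}
Part (a) follows from \eqref{eq:low1}, \eqref{eq:low2} and, for finite $d$, \eqref{eq:low4}. Part (b) follows from \eqref{eq:low3} and \eqref{eq:low4}.

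In the last example, the error measured in Theorem \ref{thm:rough} is $\rms\|g(S)\bx_n\|\ge c\min\{1,a/\sqrt d\}-\theta_n$. For fixed $a>0$, large $n$ and $d\le n/\log^2n$, this is at least of order $d^{-1/2}$. The rate in that theorem is therefore optimal in this range.
\end{proof}

\end{document}
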